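# Relative error estimates for nonequispaced fast Fourier transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of the nonequispaced fast Fourier transform (NFFT) is usually bounded by the error constant of the window function times the Wiener norm of the given trigonometric polynomial of order $N$. This norm can exceed the uniform norm by a factor of order $\sqrt N$. We ask whether the same constant controls the relative error in the uniform norm and, for arbitrary nodes, the relative error of the NFFT matrix in the spectral norm. Let $m$ be the truncation parameter of a continuous, compactly supported window function and $\sigma$ the oversampling factor. If the error constant is at most $1/100$, the uniform norm costs a factor $\mathcal O(\min\{m,\sqrt{m\log(\sigma N)}\})$. The spectral norm always costs at most $22\sqrt m$. For fixed $\sigma\in(1,2]$, large $m$, and $N\ge m^8$, both orders are attained by window functions with exponentially small error constants. With the usual shape parameter, both factors are below $7$ for the sinh-type window function. In contrast, for fixed $\sigma$, large $m$, and the worst $N$, the modified cosh-type window function loses a factor of exact order $\log m$ in the uniform norm.

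*Key words*: NFFT, error constant, Wiener algebra, uniform norm, spectral norm, window function, Hankel matrix, rational function.

AMS *Subject Classifications*: 65T50, 42A10, 41A20, 47B35.

## 1 Introduction

The *nonequispaced fast Fourier transform* (NFFT), see [5, 6, 18], evaluates a trigonometric polynomial
$$f(x)=\sum_{n\in I_N}c_n(f)\,\mathrm e^{2\pi\mathrm inx},\qquad I_N:=\{-N/2,\dots,N/2-1\},\tag{1.1}$$
approximately at arbitrary nodes. In this paper we compare its error, in exact arithmetic, with the size of $f$ itself.

We adopt the setting of Potts and Tasche [14]. Let a rational *oversampling factor* $\sigma>1$ and an integer *truncation parameter* $m\ge2$ be given. Throughout, $N$ and $N_1:=\sigma N\ge 2m$ are even integers. The set $\Phi_{m,N_1}$ consists of the *window functions* $\varphi:\mathbb R\to[0,1]$ such that

- $\varphi$ is even and continuous, with support $[-m/N_1,m/N_1]$ and $\varphi(0)=1$,
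- $\varphi$ is nonincreasing on $[0,\infty)$,
- $\hat\varphi(v):=\int_{\mathbb R}\varphi(x)\,\mathrm e^{-2\pi\mathrm ivx}\,\mathrm dx>0$ for $|v|\le N/2$.

The NFFT returns values of
$$s(x):=\frac1{N_1}\sum_{\ell\in\mathbb Z}\Big(\sum_{n\in I_N}\frac{c_n(f)}{\hat\varphi(n)}\,\mathrm e^{2\pi\mathrm in\ell/N_1}\Big)\,\varphi\Big(x-\frac\ell{N_1}\Big).$$
The *error constant* $e_{\sigma,N}(\varphi)$ of [14] is the least number such that
$$\|s-f\|_{C(\mathbb T)}\le e_{\sigma,N}(\varphi)\,\|f\|_{A(\mathbb T)},\qquad \|f\|_{A(\mathbb T)}:=\sum_{n\in I_N}|c_n(f)|,\tag{1.2}$$
for all polynomials (1.1), where $\mathbb T=\mathbb R/\mathbb Z$. For good window functions it is exponentially small in $m$, uniformly in $N$. However, the Wiener norm $\|f\|_{A(\mathbb T)}$ can be of order $\sqrt N\,\|f\|_{C(\mathbb T)}$, as for the Rudin–Shapiro polynomials. Thus (1.2) does not guarantee any correct digit when $m$ is fixed and $N\to\infty$.

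Our aim is to find out whether the Wiener algebra is needed in (1.2). For nodes $x_1,\dots,x_M$, let $\mathbf A:=(\mathrm e^{2\pi\mathrm inx_j})_{j,n}$, and let $\tilde{\mathbf A}$ be the matrix which maps $(c_n(f))_{n\in I_N}$ to $(s(x_j))_j$. We introduce the *relative error constants*
$$u_{\sigma,N}(\varphi):=\sup_{f\ne0}\frac{\|s-f\|_{C(\mathbb T)}}{\|f\|_{C(\mathbb T)}},\qquad v_{\sigma,N}(\varphi):=\sup_{M,\;x_1,\dots,x_M}\frac{\|\tilde{\mathbf A}-\mathbf A\|_2}{\|\mathbf A\|_2}.$$
For both, (1.2) gives only the bound $\sqrt N\,e_{\sigma,N}(\varphi)$. Our main results are Theorems 4.1 and 4.2. They state that every $\varphi\in\Phi_{m,N_1}$ satisfies
$$u_{\sigma,N}(\varphi)\le\min\big\{800\,m,\;150\sqrt{m\log N_1}\big\}\,e_{\sigma,N}(\varphi)\quad\text{if }e_{\sigma,N}(\varphi)\le\tfrac1{100},$$
$$v_{\sigma,N}(\varphi)\le22\sqrt m\;e_{\sigma,N}(\varphi).$$
No formula for $\hat\varphi$ and no decay of $\hat\varphi$ is required. For fixed $\sigma\in(1,2]$, large $m$, and $N\ge m^8$, both estimates are sharp up to constant factors.

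We also determine the loss for two window functions of [14], with the shape parameter recommended there. For the sinh-type window function it is at most $6.4$. For the modified cosh-type window function, which has the best error bound in [14], the loss in the uniform norm is unbounded. For fixed $\sigma$ and large $m$, its supremum over $N$ has the exact order $\log m$.

Estimates of the form (1.2) are known for many window functions, see [3, 7, 14, 15, 18]. Mean square errors are treated in [11], and asymptotically equidistributed nodes in [2]. Barnett [3, Remark 5] points out that observed relative $\ell^2$ errors are close to the error constant, whereas rigorous bounds carry large prefactors; see also [4, Section 4.2]. We know of no earlier bound for $u_{\sigma,N}/e_{\sigma,N}$ or $v_{\sigma,N}/e_{\sigma,N}$ which is independent of $N$.

Several of our tools are known. Estimating rational functions through Hankel matrices of finite rank is classical [13]. A bound linear in the degree also underlies Spijker's form of the Kreiss matrix theorem [17]. Hadamard products with matrices of low rank are the basis of the different NFFT in [16]. The new step is the observation that, after taking logarithms, differences of the NFFT error factor are averages of logarithms of rational functions of degree at most $4m$.

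Section 2 expresses the three constants by one function and gives two methods for estimating $u_{\sigma,N}$. Section 3 collects auxiliary estimates. The general theorems are proved in Section 4. In Section 5 we construct the extremal window functions and treat the sinh-type and modified cosh-type window functions.

## 2 Error constants of the NFFT

Put
$$a:=\frac1{2\sigma},\qquad \xi_n:=\frac n{N_1}\in[-a,a],\qquad \omega(t):=\varphi\Big(\frac t{N_1}\Big).$$
Since $s$ is unchanged when $\omega$ is multiplied by a positive number, we ignore the normalization $\omega(0)=1$. For $t\in\mathbb R$ and $|\xi|\le a$ we define
$$Y(t,\xi):=\frac1{\hat\omega(\xi)}\sum_{\ell\in\mathbb Z}\omega(t+\ell)\,\mathrm e^{-2\pi\mathrm i\xi(t+\ell)},\qquad E(t,\xi):=Y(t,\xi)-1.\tag{2.1}$$
The function $E(\cdot,\xi)$ is continuous and 1-periodic. Its mean is zero, and its other Fourier coefficients are
$$E_r(\xi):=\frac{\hat\omega(\xi+r)}{\hat\omega(\xi)},\qquad r\in\mathbb Z\setminus\{0\}.$$
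By the definition of $s$,
$$s(x)-f(x)=\sum_{n\in I_N}c_n(f)\,E(N_1x,\xi_n)\,\mathrm e^{2\pi\mathrm inx}.\tag{2.2}$$
Hence $e_{\sigma,N}(\varphi)=\max_{t,n}|E(t,\xi_n)|$. With the entrywise product $\circ$, we also have
$$\tilde{\mathbf A}-\mathbf A=\big(E(N_1x_j,\xi_n)\big)_{j,n}\circ\mathbf A.\tag{2.3}$$

**Lemma 2.1.** *For $\varphi\in\Phi_{m,N_1}$ we have $e_{\sigma,N}(\varphi)\le u_{\sigma,N}(\varphi)$ and*
$$e_{\sigma,N}(\varphi)\le v_{\sigma,N}(\varphi)\le\sum_{r\ne0}\max_{|\xi|\le a}|E_r(\xi)|.$$

*Proof.* The first inequality follows by choosing $f(x)=\mathrm e^{2\pi\mathrm inx}$. For the nodes $x_j=(j+t)/N_1$, $j\in I_{N_1}$, we have $\mathbf A^*\mathbf A=N_1\mathbf I$ and $\tilde{\mathbf A}-\mathbf A=\mathbf A\operatorname{diag}(E(t,\xi_n))$. This gives the second inequality. If the last series converges, then
$$\tilde{\mathbf A}-\mathbf A=\sum_{r\ne0}\operatorname{diag}(\mathrm e^{2\pi\mathrm irN_1x_j})\,\mathbf A\operatorname{diag}(E_r(\xi_n)),$$
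which gives the third. ∎

For a function $d$ on $[-a,a]$, let $\|d\|_{\mathcal M}$ be the infimum of the total variations of all complex measures $\Gamma$ with $d(\xi)=\int_{\mathbb R}\mathrm e^{2\pi\mathrm i\xi y}\,\mathrm d\Gamma(y)$ for $|\xi|\le a$. This norm is submultiplicative. The next lemma compares $\omega$ with a bandlimited function, in the spirit of Fourmont's analysis [7].

**Lemma 2.2.** *Let $\varphi\in\Phi_{m,N_1}$. Let $\psi$ be an entire function of exponential type at most $2\pi(1-a)$ with $\psi(t)=\mathcal O(t^{-2})$ for real $t\to\pm\infty$. Put $\rho:=\omega-\psi$.*

*Then*
$$u_{\sigma,N}(\varphi)\le\|1/\hat\omega\|_{\mathcal M}\,\Big(\|\rho\|_{L^1(\mathbb R)}+\sup_t\sum_{\ell\in\mathbb Z}|\rho(t+\ell)|\Big).$$

*Proof.* By the Paley–Wiener theorem and the continuity of $\hat\psi$, we have $\hat\psi(\xi+r)=0$ for $|\xi|\le a$ and $r\neq0$. Hence the continuous periodic function $\sum_\ell\psi(t+\ell)\,\mathrm e^{-2\pi\mathrm i\xi(t+\ell)}$ equals the constant $\hat\psi(\xi)$, so that
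$$\hat\omega(\xi)\,E(t,\xi)=\sum_{\ell}\rho(t+\ell)\,\mathrm e^{-2\pi\mathrm i\xi(t+\ell)}-\hat\rho(\xi).$$
Thus the stated bound holds for $\|E(t,\cdot)\|_{\mathcal M}$. If $\Gamma$ represents $E(N_1x,\cdot)$, then (2.2) reads $s(x)-f(x)=\int f(x+y/N_1)\,\mathrm d\Gamma(y)$, and the claim follows. ∎

For lower bounds we use a transference argument of Jodeit type [8]. Let $M_k$ be the centered cardinal B-spline of order $k$, so that $\hat M_k(\xi)=\operatorname{sinc}^k(\pi\xi)$ with $\operatorname{sinc}x=(\sin x)/x$. Let $\mathcal L$ denote piecewise linear interpolation at the points $n/N_1$.

**Lemma 2.3.** *Let $\varphi\in\Phi_{m,N_1}$, and let $g\in L^1(\mathbb R)$ vanish outside $[0,a-1/N_1]$.*

*Then*
$$\Big|\int g(\xi)\,(\mathcal LE_{-1})(\xi)\,\mathrm d\xi\Big|\le u_{\sigma,N}(\varphi)\,\sup_{t\in\mathbb R}|\hat g(t)|.$$

*Proof.* Define (1.1) by $c_n(f):=\int g(\xi)\,M_2(N_1\xi-n)\,\mathrm d\xi$. These integrals vanish for $n\notin I_N$. Poisson's summation formula gives
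$$f(x)=\sum_{k\in\mathbb Z}\operatorname{sinc}^2(\pi(x+k))\,\hat g(-N_1(x+k)).$$
The weights sum to 1, so $\|f\|_{C(\mathbb T)}\le\sup|\hat g|$. Applying (2.2) to $f(\cdot-t/N_1)$ at the point $t/N_1$, we get
$$\Big|\sum_nc_n(f)\,E(t,\xi_n)\Big|\le u_{\sigma,N}(\varphi)\,\|f\|_{C(\mathbb T)},\qquad t\in\mathbb R.$$
The same bound holds for the Fourier coefficient $\sum_nc_n(f)\,E_{-1}(\xi_n)$, which is the integral in question. ∎

## 3 Auxiliary estimates

The first lemma is the periodic form of Pólya's criterion.

**Lemma 3.1.** *Let $k\ge0$ be even, convex, and continuous on $[-b,b]$. Then $k(y)=\sum_{j\in\mathbb Z}k_j\,\mathrm e^{\pi\mathrm ijy/b}$ on $[-b,b]$ with $\sum_j|k_j|=k(b)$.*

*Proof.* Every convex function $F$ satisfies
$$\int_0^{2\pi}F(y)\cos y\,\mathrm dy=\int_0^{\pi/2}\big(F(y)-F(\pi-y)-F(\pi+y)+F(2\pi-y)\big)\cos y\,\mathrm dy\ge0.$$
Using this on each period of $\cos(\pi j(y+b)/b)$, we get $(-1)^jk_j\ge0$. Fejér's theorem at $y=b$ yields the claim. ∎

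**Lemma 3.2.** *Let $q$ and $w$ be smooth real functions on a compact interval $\mathcal J$, where $q'$ has no zero and $w$ is monotone with $0<w\le1$. Assume that, for some $\alpha\in(0,1]$,*
$$|q''(y)|\ge\alpha\,w(\tilde y)^2\,|q'(y)|\quad\text{for all }y,\tilde y\in\mathcal J\text{ with }|q'(\tilde y)|\ge\tfrac13|q'(y)|.$$

*Then there is an absolute constant $C$ such that, for all real $\kappa,\lambda$ with $|\lambda|\ge1$,*
$$\Big|\int_{\mathcal J}w(y)\,\mathrm e^{\mathrm i(\lambda y+\kappa q(y))}\,\mathrm dy\Big|\le C\alpha^{-1/2}.$$

*Proof.* The phase $\phi(y)=\lambda y+\kappa q(y)$ has a monotone derivative. By van der Corput's lemma [19, pp. 332–334], a subinterval on which $|\phi^{(k)}|\ge\delta$, where $k\in\{1,2\}$, contributes at most $C\delta^{-1/k}$ times the supremum of $w$ on it.

The set where $|\phi'|\ge|\lambda|/2$ consists of at most two intervals, and there we take $k=1$. On the remaining interval we have $|\lambda|/2<|\kappa q'|<3|\lambda|/2$. Hence $|\phi''|\ge\frac\alpha2(\sup w)^2$ there, with the supremum over that interval, and we take $k=2$. ∎

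Next we construct a Banach algebra. Write $g=(g_n)_{n\in I_{N_1}}$ in the form
$$g_n=\sum_{\ell=0}^{N_1-1}\gamma_\ell\,\mathrm e^{2\pi\mathrm in\ell/N_1}.\tag{3.1}$$
The circulant matrix $\mathbf C_g:=(\gamma_{(k-j)\bmod N_1})_{j,k=0}^{N_1-1}$ is normal with eigenvalues $g_n$. For the entrywise product of vectors we have $\mathbf C_{gh}=\mathbf C_g\mathbf C_h$. Let $\mathbf H_g$ be the upper right block of $\mathbf C_g$ of order $N_1/2$. With the nuclear norm $\|\cdot\|_*$, we define for $d\in\mathbb C^{I_N}$
$$\|d\|_{\mathcal B}:=\min\Big\{\|g\|_\infty+\frac{\|\mathbf H_g\|_*}{8m}:\ g\in\mathbb C^{I_{N_1}},\ g_n=d_n\text{ for }n\in I_N\Big\}.$$

**Lemma 3.3.** *The norm $\|\cdot\|_{\mathcal B}$ is submultiplicative, and $\|1\|_{\mathcal B}=1$. Every $d\in\mathbb C^{I_N}$ has an extension (3.1) with*
$$\sum_\ell|\gamma_\ell|\le\min\big\{16\,m,\;3\sqrt{m\log N_1}\big\}\,\|d\|_{\mathcal B}.$$

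*Proof.* Block multiplication gives
$$\|\mathbf H_{gh}\|_*\le\|g\|_\infty\|\mathbf H_h\|_*+\|h\|_\infty\|\mathbf H_g\|_*.\tag{3.2}$$
Together with $\mathbf H_1=\mathbf 0$, this proves the first statement.

Let $g$ be a minimizing extension of $d$. Then $|\gamma_0|\le\|g\|_\infty$. Reversing the order of the rows turns $\mathbf H_g$ into the Hankel matrix $(\gamma_{j+k+1})_{j,k=0}^{N_1/2-1}$. Its diagonal and first superdiagonal contain $\gamma_1,\dots,\gamma_{N_1-1}$. Hence $\sum_{\ell\ge1}|\gamma_\ell|\le2\|\mathbf H_g\|_*$, which gives the bound $16m$.

For the Frobenius norm we have
$$\sum_{\ell\ge1}\min\{\ell,N_1-\ell\}\,|\gamma_\ell|^2=\|\mathbf H_g\|_F^2\le\|g\|_\infty\|\mathbf H_g\|_*\le2m\,\|d\|_{\mathcal B}^2.$$
Since $\sum_{\ell=1}^{N_1-1}1/\min\{\ell,N_1-\ell\}\le2\log N_1$, the Cauchy–Schwarz inequality yields $\sum_\ell|\gamma_\ell|\le(1+2\sqrt{m\log N_1})\,\|d\|_{\mathcal B}$. ∎

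In the next lemma nothing is assumed about the rational function away from the given points.

**Lemma 3.4.** *Let $z_n:=\mathrm e^{-2\pi\mathrm in/N_1}$. Let $p$ and $q$ be polynomials of degree at most $4m$ with $q(z_n)\ne0$ for $n\in I_N$.*

*Then $d:=(p(z_n)/q(z_n))_{n\in I_N}$ satisfies $\|d\|_{\mathcal B}\le4\,\|d\|_\infty$.*

*Proof.* We may assume that $\|d\|_\infty=1$ and that $p,q$ are coprime. At all points $z_n$, $n\in I_{N_1}$, put
$$b:=|p|^2+|q|^2>0,\qquad h:=\frac{p\bar q}b,\qquad \tau:=\frac{|p|^2}b.$$
The circulant matrices $\mathbf C_b$, $\mathbf C_{hb}$, and $\mathbf C_{\tau b}$ have nonzero entries only at cyclic distance at most $4m$ from the diagonal.

Let $\mathbf y$ be supported in $\{N_1/2+4m,\dots,N_1-1-4m\}$. Then both $\mathbf C_b\mathbf y$ and $\mathbf C_h\mathbf C_b\mathbf y$ vanish in their first $N_1/2$ entries. Hence $\mathbf H_h$ annihilates the second half of $\mathbf C_b\mathbf y$. As $\mathbf C_b$ is invertible, $\mathbf H_h$ has rank at most $8m$; this is trivial if $N_1/2\le8m$. The same holds for $\mathbf H_\tau=\mathbf H_{\tau-1/2}$. From $|h|\le\frac12$ and $|\tau-\frac12|\le\frac12$ we obtain
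$$\|\mathbf H_h\|_*\le4m,\qquad\|\mathbf H_\tau\|_*\le4m.$$

Let $k$ be 1-periodic with $k(y)=(1-|y|)^{-2}$ for $|y|\le\frac12$, and put $F(y):=1+\int_0^yk$. Then $F(y)=1/(1-y)$ on $[0,\frac12]$ and $1\le F\le3$ on $[0,1]$. By Lemma 3.1,
$$F(y)=\text{const}+k_0\,y+\sum_{j\ne0}\frac{k_j}{2\pi\mathrm ij}\,\mathrm e^{2\pi\mathrm ijy},\qquad\sum_j|k_j|=4.$$
For real $\lambda$ and $r\in\mathbb N$, (3.2) gives $\|\mathbf H_{\exp(\mathrm i\lambda\tau)}\|_*\le r\,\|\mathbf H_{\exp(\mathrm i\lambda\tau/r)}\|_*$. The right side tends to $|\lambda|\,\|\mathbf H_\tau\|_*$ as $r\to\infty$. Therefore $\|\mathbf H_{F(\tau)}\|_*\le16m$.

On $I_N$ we have $\tau\le\frac12$, so that $g:=h\,F(\tau)$ equals $h/(1-\tau)=d$ there. Finally $\|g\|_\infty\le\frac32$, and $\|\mathbf H_g\|_*\le3\cdot4m+\frac12\cdot16m=20m$ by (3.2). Thus $\|d\|_{\mathcal B}\le\frac32+\frac52$. ∎

The last lemma concerns a variant of Newman's rational function [12].

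**Lemma 3.5.** *Let $K\in\mathbb N$, $3\le S\le K$, and $h:=S/K$. Let $\eta_1,\dots,\eta_{3K-1}$ be the numbers $\mathrm e^{-jh}$, $j=0,\dots,K$, where the first and the last are listed $K$ times each. Put*
$$B(\tau):=\prod_{i=1}^{3K-1}\frac{\tau-\eta_i}{\tau+\eta_i}.$$

*Then there is a number $\mu\in[8^{-K},1]$ such that, for $\tau=\mathrm e^{-hy}$ with $0\le y\le K$,*
$$\mu\,\sin^2(\pi y)\,\Big(\frac{1-\tau}{1+\tau}\cdot\frac{\tau-\mathrm e^{-S}}{\tau+\mathrm e^{-S}}\Big)^K\le|B(\tau)|\le\mu.$$

*Proof.* The factor with $\eta_i=\mathrm e^{-jh}$ has modulus $\tanh(h|y-j|/2)$. We compare $|B|$ with the 1-periodic function $\Theta(y):=\prod_{j\in\mathbb Z}\tanh(h|y-j|/2)$ and put $\mu:=\Theta(\frac12)$. By convexity,
$$-\log\mu\le\frac2h\int_0^\infty\log\coth\frac x2\,\mathrm dx=\frac{\pi^2}{2h}\le K\log8.$$

For $x>0$ and $|\delta|\le x$ we have
$$\frac{\tanh(x-\delta)\tanh(x+\delta)}{\tanh^2x}=\frac{1-\sinh^2\delta/\sinh^2x}{1+\sinh^2\delta/\cosh^2x}\in\Big[\Big(1-\frac{\delta^2}{x^2}\Big)^2,\,1\Big].$$
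For $y\in[0,1]$ we pair the indices $j$ and $1-j$ and use the product expansion of the cosine. This gives $\mu\sin^2(\pi y)\le\Theta(y)\le\mu$. The lower bound for $|B|$ follows, since all factors of $\Theta$ are at most 1.

Further, $\tanh(x/2)=\exp(-2\operatorname{artanh}\mathrm e^{-x})$, and $\operatorname{artanh}$ is convex on $[0,1)$ and vanishes at 0. Since $\sum_{j\ge0}\mathrm e^{-jh}\le2/h\le K$, we get
$$\prod_{j\ge0}\tanh\frac{h(y+j)}2\ge\Big(\tanh\frac{hy}2\Big)^K.$$
The same holds with $K-y$ in place of $y$. Hence $|B(\tau)|\le\Theta(y)\le\mu$. ∎

## 4 Relative error estimates for arbitrary window functions

### 4.1 Uniform norm

**Theorem 4.1.** *Let $\varphi\in\Phi_{m,N_1}$ with $e_{\sigma,N}(\varphi)\le\frac1{100}$ be given, and put $\Lambda:=\min\{800\,m,\,150\sqrt{m\log N_1}\}$.*

*Then every polynomial (1.1) satisfies*
$$\|s-f\|_{L^p(\mathbb T)}\le\Lambda\,e_{\sigma,N}(\varphi)\,\|f\|_{L^p(\mathbb T)},\qquad1\le p\le\infty.$$
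*In particular, $u_{\sigma,N}(\varphi)\le\Lambda\,e_{\sigma,N}(\varphi)$.*

*Proof.* Put $\varepsilon:=e_{\sigma,N}(\varphi)$. We regard $Y(t):=(Y(t,\xi_n))_{n\in I_N}$ as an element of the Banach algebra of Lemma 3.3. Let $P_t(z):=\sum_\ell\omega(t+\ell)\,z^\ell$. For $t,y\in[0,1]$ consider
$$R(t,y):=\frac{Y(t)\,Y(y)}{Y(t+y)\,Y(0)}=\Big(\frac{P_t(z_n)\,P_y(z_n)}{P_{t+y}(z_n)\,P_0(z_n)}\Big)_{n\in I_N}.$$
Here both $\hat\omega$ and the nonperiodic exponential factors of (2.1) have cancelled. Numerator and denominator contain only the powers $z^\ell$ with $-2m\le\ell\le2m-2$. Hence Lemma 3.4 applies to $R(t,y)-1$ and gives
$$\|R(t,y)-1\|_{\mathcal B}\le4\,\frac{4\varepsilon+2\varepsilon^2}{(1-\varepsilon)^2}\le\delta:=16.5\,\varepsilon.$$
The logarithmic series then yields $\|\log R(t,y)\|_{\mathcal B}\le-\log(1-\delta)$.

All entries of $Y$ lie within $\frac1{100}$ of 1. Thus the principal logarithm $W:=\log Y$ satisfies
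$$\log R(t,y)=W(t)+W(y)-W(t+y)-W(0).$$
Since $W$ is 1-periodic, integration over $y$ gives the key identity
$$W(t)-W(0)=\int_0^1\log R(t,y)\,\mathrm dy.$$
By the exponential series, $Q(t):=Y(t)/Y(0)$ fulfills $\|Q(t)-1\|_{\mathcal B}\le\delta/(1-\delta)$. The same bound holds for the mean $Q_0:=\int_0^1Q(t)\,\mathrm dt=1/Y(0)$. Consequently
$$\|Y(t)-1\|_{\mathcal B}=\Big\|\frac{Q(t)-Q_0}{Q_0}\Big\|_{\mathcal B}\le\frac{2\delta}{1-2\delta}\le50\,\varepsilon.$$

Now fix $x$ and apply Lemma 3.3 to $Y(N_1x)-1$. By (2.2) there are numbers $\gamma_\ell$ with $\sum_\ell|\gamma_\ell|\le\Lambda\varepsilon$ and
$$(s-f)\Big(x+\frac k{N_1}\Big)=\sum_{\ell=0}^{N_1-1}\gamma_\ell\,f\Big(x+\frac{k+\ell}{N_1}\Big),\qquad k\in I_{N_1}.$$
So the $\ell^p$ norm of $s-f$ on this shifted grid is at most $\Lambda\varepsilon$ times that of $f$. This settles $p=\infty$. For $p<\infty$ we integrate the $p$th powers over $x\in[0,1/N_1]$. ∎

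### 4.2 Spectral norm

**Theorem 4.2.** *Let $\varphi\in\Phi_{m,N_1}$ and arbitrary nodes $x_1,\dots,x_M$ be given.*

*Then*
$$\|\tilde{\mathbf A}-\mathbf A\|_2\le22\sqrt m\;e_{\sigma,N}(\varphi)\,\|\mathbf A\|_2.$$

*Proof.* We use the known inequality (cf. [9])
$$\|\mathbf G\circ\mathbf A\|_2\le\sqrt{\operatorname{rank}\mathbf G}\;\max_{j,n}|G_{jn}|\;\|\mathbf A\|_2.\tag{4.1}$$
To verify it, take unit vectors $\mathbf b,\mathbf c$ and put $\mathbf G':=(b_jG_{jn}c_n)$. Then
$$|\mathbf b^{\mathrm T}(\mathbf G\circ\mathbf A)\mathbf c|\le\|\mathbf A\|_2\|\mathbf G'\|_*\le\|\mathbf A\|_2\sqrt{\operatorname{rank}\mathbf G}\;\|\mathbf G'\|_F,$$
and $\|\mathbf G'\|_F\le\max|G_{jn}|$.

Choose $t_j\in[-\frac12,\frac12)$ with $N_1x_j-t_j\in\mathbb Z$. Since $Y(\cdot,\xi)$ has mean 1,
$$E(t_j,\xi_n)=\mathrm e^{-2\pi\mathrm it_j\xi_n}\int_0^1G_{jn}(y)\,\mathrm dy,\qquad G_{jn}(y):=\mathrm e^{2\pi\mathrm it_j\xi_n}\big(Y(t_j,\xi_n)-Y(t_j+y,\xi_n)\big).$$
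Clearly $|G_{jn}(y)|\le2e_{\sigma,N}(\varphi)$. By (2.1),
$$\hat\omega(\xi_n)\,G_{jn}(y)=\sum_{|\ell|<m+1/2}\omega(t_j+\ell)\,\mathrm e^{-2\pi\mathrm i\ell\xi_n}-\sum_{|y+\ell|<m+1/2}\omega(t_j+y+\ell)\,\mathrm e^{-2\pi\mathrm i(y+\ell)\xi_n}.$$
Hence $\mathbf G(y)$ has rank at most $4m+2\le5m$.

Each term of the power series of $\mathrm e^{-2\pi\mathrm it_j\xi_n}$ has rank at most one, and $|2\pi t_j\xi_n|\le\pi/2$. By (4.1), entrywise multiplication by this factor increases the spectral norm by at most the factor $\mathrm e^{\pi/2}$. Since $2\sqrt5\,\mathrm e^{\pi/2}<22$, the claim follows from (2.3) and (4.1). ∎

**Remark 4.3.** The transposed NFFT has the matrix $\tilde{\mathbf A}^{\mathrm T}$, so Theorem 4.2 covers it too. If $\mathbf A$ has full column rank, then every coefficient vector $\mathbf c$ satisfies
$$\|\tilde{\mathbf A}\mathbf c-\mathbf A\mathbf c\|_2\le\operatorname{cond}_2(\mathbf A)\,v_{\sigma,N}(\varphi)\,\|\mathbf A\mathbf c\|_2.$$

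**Remark 4.4.** Neither proof uses symmetry, sign, or monotonicity. Both theorems hold for every piecewise continuous $\omega$ which vanishes for $|t|\ge m$ and has $\hat\omega(\xi_n)\neq0$ for $n\in I_N$, with $e_{\sigma,N}(\varphi):=\sup_{t,n}|E(t,\xi_n)|$.

## 5 Special window functions

In this section $\sigma$ is fixed. The letters $c,C$ denote positive constants which depend only on $\sigma$, and "large $m$" means $m\ge m_0(\sigma)$. We will use the inequality
$$\Big|\frac\xi{\xi+r}\Big|\le\frac1{(2\sigma-1)\,|r|},\qquad|\xi|\le a,\quad r\in\mathbb Z\setminus\{0\}.\tag{5.1}$$

### 5.1 Newman-type window function

Let $\sigma\in(1,2]$, let $m$ be large, and let $N\ge m^8$. Put
$$K:=\lfloor m/6\rfloor,\qquad S:=\min\{K,\tfrac12\log N\}\ge4\log m,$$
and take $h,\eta_i,B,\mu$ from Lemma 3.5. Further put
$$\vartheta:=\cos(\pi a)\big(\cos(\pi a)-\mathrm e^{-S}\big)\in\big(0,\tfrac12\big),\qquad\tau(\xi):=\cos(\pi\xi)-\frac\vartheta{\cos(\pi\xi)}.$$
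On $[0,a]$ the even function $\tau$ decreases from $1-\vartheta$ to $\mathrm e^{-S}$. We define the *Newman-type window function* by
$$\hat\omega(\xi):=\big(\operatorname{sinc}(\pi\xi)\big)^{2(m-6K+2)}\prod_{i=1}^{3K-1}\operatorname{sinc}(2\pi\xi)\,\big(\cos^2(\pi\xi)-\vartheta+\eta_i\cos(\pi\xi)\big).\tag{5.2}$$

**Theorem 5.1.** *Let $\sigma\in(1,2]$, let $m$ be large, and let $N\ge m^8$.*

*Then (5.2) defines a window function $\varphi\in\Phi_{m,N_1}$ with $0<e_{\sigma,N}(\varphi)\le8\,(2\sigma-1)^{-m/2}$ and*
$$u_{\sigma,N}(\varphi)\ge c\,\min\big\{m,\sqrt{m\log N}\big\}\;e_{\sigma,N}(\varphi),$$
*i.e., the order in Theorem 4.1 is sharp for the uniform norm.*

*Proof.* Let $\chi_b$ be the indicator function of $[-b,b]$. The $i$th factor of the product (5.2) is the Fourier transform of
$$\tfrac18\,\chi_2+\tfrac{1-2\vartheta}4\,\chi_1+\tfrac{\eta_i}4\,(\chi_{3/2}+\chi_{1/2}).$$
The nonnegative, even, integrable functions which do not increase on $[0,\infty)$ form a class closed under convolution. Indeed, they are mixtures of the functions $\chi_b$, and $\chi_b*\chi_{b'}$ is a trapezoid. Hence $\omega$ belongs to this class. It is continuous with support $[-m,m]$, and $\hat\omega>0$ on $[-a,a]$. Thus $\varphi\in\Phi_{m,N_1}$.

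With $\nu:=2m-9K+3\in[m/2,2m]$, formula (5.2) gives
$$E_r(\xi)=\Big(\frac\xi{\xi+r}\Big)^\nu\cdot\begin{cases}B(\tau(\xi))&r\text{ odd},\\1&r\text{ even}.\end{cases}$$
Put $\varepsilon:=\mu\,(2\sigma-1)^{-\nu}$. Since $2^{-\nu}\le8^{-K}\le\mu$, Lemma 3.5 and (5.1) yield $e_{\sigma,N}(\varphi)\le8\varepsilon$.

Now we construct a function $g$ for Lemma 2.3. The interval $\mathcal J:=\{y:\ m\,\mathrm e^{-S}\le\mathrm e^{-hy}\le1/m\}$ has length $(S-2\log m)/h\ge K/2$. For $y\in\mathcal J$ define $q(y)\in[0,a]$ by $\tau(q(y))=\mathrm e^{-hy}$. On $[0,a]$ we have $c\,(a-\xi)\le\tau(\xi)-\mathrm e^{-S}\le C\,(a-\xi)$. As $\mathrm e^{-S}\ge N^{-1/2}$, it follows that
$$\frac1{N_1}\le a-q(y)\le\frac Cm.\tag{5.3}$$
Put $g(q(y)):=\sqrt h\,\sin(\pi y)/|q'(y)|$ for $y\in\mathcal J$, and $g:=0$ elsewhere. Then
$$\hat g(t)=\int_{\mathcal J}\sqrt h\,\sin(\pi y)\,\mathrm e^{-2\pi\mathrm itq(y)}\,\mathrm dy.$$
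Differentiation gives
$$q'=-h\,\frac{\tau}{\tau'},\qquad q''=-h\,q'\,\Big(1-\frac{\tau\tau''}{\tau'^2}\Big).$$
At the points $q(y)$ we have $\tau\le1/m$, $c\le|\tau'|\le C$, and $|\tau''|\le C$. Hence $|q''|\ge\frac h2|q'|$ for large $m$. Lemma 3.2 with $w=\sqrt h$ shows that $\sup|\hat g|\le C$. Since $h\ge1/m$, we also have $|g|\le C\mathrm e^S/(m\sqrt h)\le C\sqrt N$.

In $\mathcal J$, the function $B(\mathrm e^{-hy})$ changes sign exactly at the integers. By Lemma 3.5, its modulus is at least $(1-2/m)^{2K}\mu\sin^2(\pi y)\ge\frac\mu3\sin^2(\pi y)$. By (5.3), we have $(q/(1-q))^\nu\ge c\,(2\sigma-1)^{-\nu}$. Therefore
$$\Big|\int g\,E_{-1}\,\mathrm d\xi\Big|\ge c\,\varepsilon\sqrt h\int_{\mathcal J}|\sin(\pi y)|^3\,\mathrm dy\ge c\,\varepsilon\sqrt{KS}.$$

Finally, $B$ takes each value fewer than $3K$ times. So $B\circ\tau$ has variation at most $m\mu$ on $[0,a]$, and $E_{-1}$ has variation at most $2m\varepsilon$ there. Replacing $E_{-1}$ by $\mathcal LE_{-1}$ thus changes the last integral by at most $C\sqrt N\cdot2m\varepsilon/N_1\le C\varepsilon m^{-3}$. Lemma 2.3 gives $u_{\sigma,N}(\varphi)\ge c\,\varepsilon\sqrt{KS}$, which is the desired estimate. In particular, $e_{\sigma,N}(\varphi)>0$. ∎

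### 5.2 Modulated B-spline window function

Again let $K:=\lfloor m/6\rfloor$. Put
$$D:=m-K+1,\qquad b_j:=\delta_{j,0}+\frac{(D-|j|)_+}{10\,D^2},\qquad\eta:=40\,(2\sigma-1)^{-2K}.$$
For $2K\le j<3K$, let $w_j$ be the 1-periodic function which equals $\sin(4\pi Kt)$ on $\big[\frac{j-2K}{2K},\frac{j-2K+1}{2K}\big]$ and vanishes elsewhere in $[0,1]$. Set $w_{-j}(t):=w_j(-t)$ for these $j$, and $w_j:=0$ for all other indices. Each $w_j$ has mean zero, and at each point at most one of them is nonzero. The *modulated B-spline window function* is given by
$$\omega(t):=\sum_{j\in\mathbb Z}\big(b_j+\eta\,w_j(t)\big)\,M_{2K}(t-j).\tag{5.4}$$

**Theorem 5.2.** *Let $\sigma\in(1,2]$, and let $m$ be large.*

*Then (5.4) defines a window function $\varphi\in\Phi_{m,N_1}$ with $0<e_{\sigma,N}(\varphi)\le48\,(2\sigma-1)^{-2K}$ and*
$$v_{\sigma,N}(\varphi)\ge\frac{\sqrt m}{25}\;e_{\sigma,N}(\varphi),$$
*i.e., the order in Theorem 4.2 is sharp.*

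*Proof.* The function $\omega$ is even and continuous. Its part without $\eta$ equals
$$M_{2K}+\frac1{10D^2}\,M_{2K-2}*(D-|\cdot|)_+.$$
This part has support $[-m,m]$, does not increase on $[0,\infty)$, and has slope $-1/(10D^2)$ on $[K,4K]$. For $t\ge0$, the remaining part is supported in $[K,4K]$ and has Lipschitz constant at most $\eta\,(4\pi K+1)$. Since $\eta$ is exponentially small, $\omega$ is nonincreasing on $[0,\infty)$ for large $m$.

Let $E^0$ be the function $E$ of (2.1) for the window $M_{2K}$. By (5.1), $|E^0|\le\eta/10$. Put
$$b(\xi):=\sum_jb_j\,\mathrm e^{-2\pi\mathrm ij\xi},\qquad w(t,\xi):=\sum_jw_j(t)\,\mathrm e^{-2\pi\mathrm ij\xi}.$$
Then $|w|\le1$, and $1\le b\le1.1$ by the positivity of the Fejér kernel. For the window (5.4), the sum in (2.1) equals $\hat M_{2K}\,(1+E^0)(b+\eta w)$. Its mean is $\hat\omega=\hat M_{2K}\,b\,(1+\theta)$ with $|\theta|\le\eta^2/10$. Hence the real function $\hat\omega$ is positive on $[-a,a]$, and
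$$\Big|E-\frac{\eta w}b\Big|=\Big|1+\frac{\eta w}b\Big|\,\frac{|E^0-\theta|}{|1+\theta|}\le\frac\eta5.\tag{5.5}$$
In particular, $e_{\sigma,N}(\varphi)\le\frac65\,\eta$.

For $2K\le j<3K$ choose $t_j\in(0,\frac12)$ with $w_j(t_j)=1$, and put $x_j:=(j+t_j)/N_1$. These nodes have mutual distances at least $1/N_1$ on $\mathbb T$. The large sieve inequality [10] therefore gives $\|\mathbf A\|_2^2\le N+N_1\le3N$.

Take $c_n(f):=1/N$ for all $n\in I_N$. Since $\cos(2\pi\xi_nt_j)\ge1-2|n|/N$, we obtain from (2.2) and (5.5) that
$$\operatorname{Re}\,(s-f)(x_j)\ge\frac\eta N\sum_{n\in I_N}\frac{\cos(2\pi\xi_nt_j)}{b(\xi_n)}-\frac\eta5\ge\frac\eta{2.2}-\frac\eta5\ge\frac\eta4.$$
The coefficient vector has Euclidean norm $N^{-1/2}$. Thus $v_{\sigma,N}(\varphi)\ge\sqrt K\,\eta/(4\sqrt3)$, and the claim follows from $K\ge m/9$. ∎

### 5.3 sinh-type window function

From now on, $\sigma>1$ is arbitrary. As in [14], the shape parameter is $\beta:=2\pi m(1-a)>2\pi$. We put
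$$T:=\sqrt{\beta^2-(2\pi ma)^2}=2\pi m\sqrt{1-1/\sigma}$$
and write $x=t/m$ and $\lambda=2\pi m\xi$. For standard facts on the Bessel functions $J_0,J_1,I_0,I_1$ we refer to [1, Chapter 9].

The *sinh-type window function* is given by $\omega(t)=\sinh(\beta\sqrt{1-x^2})$ for $|x|\le1$. By [15, Section 5],
$$\hat\omega(\xi)=\pi m\beta\,\frac{I_1(\sqrt{\beta^2-\lambda^2})}{\sqrt{\beta^2-\lambda^2}}.\tag{5.6}$$
For $|\lambda|>\beta$ the quotient equals $J_1(z)/z$ with $z=\sqrt{\lambda^2-\beta^2}$. For $|\lambda|=\beta$ it equals $\frac12$ by continuity.

**Theorem 5.3.** *Let $\sigma>1$ and $m\ge2$, and put $\Delta:=T/I_1(T)$.*

*Then the sinh-type window function satisfies*
$$\tfrac12\,\Delta\le e_{\sigma,N}(\varphi)\le v_{\sigma,N}(\varphi)\le1.12\,\Delta,\qquad u_{\sigma,N}(\varphi)\le3.2\,\Delta.$$
*For $\sigma\in[\frac54,2]$ this implies $u_{\sigma,N}(\varphi)\le82\,m^{3/2}\,\mathrm e^{-T}$ and $v_{\sigma,N}(\varphi)\le29\,m^{3/2}\,\mathrm e^{-T}$.*

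*Proof.* We have $e_{\sigma,N}(\varphi)\ge E_1(-a)=\Delta/2$. From $|J_1(z)|\le z/2$ it follows that $|E_{\pm1}|\le\Delta/2$. For $|r|\ge2$, the argument $z$ belonging to $\xi+r$ is at least $2\pi m(|r|-1)$. Moreover $|J_1(z)|\le z^{-1/2}$ for $z\ge6$, see [14, Section 3]. Lemma 2.1 gives
$$v_{\sigma,N}(\varphi)\le\big(1+2\,\zeta(\tfrac32)\,(4\pi)^{-3/2}\big)\,\Delta\le1.12\,\Delta.$$

For the uniform norm we apply Lemma 2.2. We have $I_1(z)/z=\frac12\prod_k(1+z^2/j_{1,k}^2)$, where $j_{1,k}$ are the positive zeros of $J_1$. Hence (5.6) is log-concave on $[-a,a]$, and $1/\hat\omega$ is convex there. By Lemma 3.1,
$$\|1/\hat\omega\|_{\mathcal M}\le\frac1{\hat\omega(a)}=\frac\Delta{\pi m\beta}.$$
We define entire functions by
$$g(x):=1-\frac{\mathrm i\beta}{2x}\Big(1-\int_0^1\mathrm e^{-4\mathrm ixy/\beta}\,\mathrm dy\Big),$$
$$\psi(t):=\cosh\big(\beta\sqrt{1-x^2}\big)-\tfrac12\big(\mathrm e^{\mathrm i\beta x}g(x)+\mathrm e^{-\mathrm i\beta x}g(-x)\big).$$
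Since $0<4/\beta<\beta$, the exponential type of $\psi$ is at most $\beta/m=2\pi(1-a)$. For real $x\neq0$ we have $g(-x)=\overline{g(x)}$ and
$$|g(x)|\le2,\qquad\Big|g(x)-1+\frac{\mathrm i\beta}{2x}\Big|\le\frac{\beta^2}{4x^2}.$$
In particular, $\rho=\omega-\psi$ satisfies $|\rho|\le3$ on $\mathbb R$.

For $x\ge1$ put $\theta:=\beta(x-\sqrt{x^2-1})$. Then $\psi(t)=\operatorname{Re}\big[\mathrm e^{\mathrm i\beta x}(\mathrm e^{-\mathrm i\theta}-g(x))\big]$. From $0\le\theta-\frac\beta{2x}\le\frac\beta{2x^3}$ we get
$$\Big|\mathrm e^{-\mathrm i\theta}-1+\frac{\mathrm i\beta}{2x}\Big|\le\frac\beta{2x^3}+\frac{\beta^2}{8x^2}\le\frac{\beta^2}{4x^2}.$$
Therefore $|\rho(t)|\le\min\{3,\beta^2/(2x^2)\}$ for all $t$. The integral of this majorant with respect to $t$ is $2\sqrt6\,m\beta$. Its sum over $t+\mathbb Z$ exceeds the integral by at most 3. Lemma 2.2 and $m\beta>4\pi$ yield
$$u_{\sigma,N}(\varphi)\le\frac{4\sqrt6\,m\beta+3}{\pi m\beta}\,\Delta\le3.2\,\Delta.$$

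For $\sigma\in[\frac54,2]$ we have $4\pi/\sqrt5\le T\le\sqrt2\,\pi m$. The function $\sqrt{2\pi T}\,\mathrm e^{-T}I_1(T)$ is increasing [14, Section 3] and exceeds $0.92$ at $4\pi/\sqrt5$. Thus $\Delta\le25.6\,m^{3/2}\,\mathrm e^{-T}$. ∎

For comparison, the bound of [14] for this window function is $(24\,m^{3/2}+3)\,\mathrm e^{-T}\,\|f\|_{A(\mathbb T)}$. So the uniform norm can replace the Wiener norm in that bound at the price of a factor less than $3.5$.

### 5.4 Modified cosh-type window function

The *modified cosh-type window function* and its Fourier transform are (see [14, Section 5.6])
$$\omega(t)=\frac{\cosh(\beta\sqrt{1-x^2})-1}{\pi m\sqrt{1-x^2}}\quad(|x|<1),\qquad\hat\omega(\xi)=I_0\big(\sqrt{\beta^2-\lambda^2}\big)-J_0(\lambda).$$
For $|\lambda|>\beta$ the first term of $\hat\omega$ equals $J_0(\sqrt{\lambda^2-\beta^2})$. An upper bound of order $1/I_0(T)$ for the error constant is stated in [14]. We prove it independently, because $\hat\omega$ decays only like $|\xi|^{-3/2}$, and not quadratically as used there.

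**Theorem 5.4.** *Let $\sigma>1$, and let $m$ be large.*

*Then the modified cosh-type window function satisfies*
$$\frac c{I_0(T)}\le e_{\sigma,N}(\varphi)\le v_{\sigma,N}(\varphi)\le\frac C{I_0(T)}$$
*for all $N$, whereas*
$$\frac{c\,\log m}{I_0(T)}\le\sup_Nu_{\sigma,N}(\varphi)\le\frac{C\,\log m}{I_0(T)}.$$

*Proof.* We may assume $I_0(T)\ge2$, so that $\hat\omega\ge I_0(T)/2$ on $[-a,a]$. First,
$$e_{\sigma,N}(\varphi)\ge E_1(-a)=\frac{1-J_0(\beta)}{\hat\omega(a)}\ge\frac c{I_0(T)}.$$
Further $|\hat\omega(\xi\pm1)|\le2$. For $|r|\ge2$, the two arguments of $J_0$ in $\hat\omega(\xi+r)$ are at least $\pi m|r|$ and differ by at most $Cm/|r|$. As $J_0(z)$ and $J_0'(z)$ are $\mathcal O(z^{-1/2})$, we get
$$|\hat\omega(\xi+r)|\le C\,(m|r|)^{-1/2}\min\{1,m/|r|\}.$$
The sum over $r$ is bounded independently of $m$. Lemma 2.1 proves the first statement.

Next we bound $u_{\sigma,N}(\varphi)$ from above. As in Subsection 5.3, the product expansion of $I_0$ shows that $1/I_0(\sqrt{\beta^2-\lambda^2})$ is convex on $[-a,a]$. Its $\mathcal M$-norm is therefore at most $1/I_0(T)$. The function $J_0(\lambda)$ is the Fourier transform of a probability measure. Hence the Neumann series gives
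$$\|1/\hat\omega\|_{\mathcal M}\le\frac1{I_0(T)-1}.$$
In Lemma 2.2 we choose
$$\psi(t):=\frac1{\pi m}\Big(\frac{\sinh(\beta\sqrt{1-x^2})}{\sqrt{1-x^2}}-\frac{\sin(\beta x)}x\Big).$$
Put $z:=\sqrt{|1-x^2|}$. Then $\pi m\,\rho(t)-\sin(\beta x)/x$ equals $(\mathrm e^{-\beta z}-1)/z$ for $|x|<1$ and $-\sin(\beta z)/z$ for $|x|>1$. Consequently
$$\pi m\,|\rho(t)|\le\begin{cases}\min\{\beta,1/z\}+\min\{\beta,1/|x|\}&|x|\le\beta,\\C\beta/x^2&|x|>\beta.\end{cases}$$
As a function of $x$, this majorant has integral at most $C\log m$ and variation at most $Cm$. Comparing sums of step $1/m$ with the integral, we see that both $\|\rho\|_{L^1(\mathbb R)}$ and $\sum_\ell|\rho(t+\ell)|$ are at most $C\log m$. This proves the upper bound.

For the lower bound, let $\mathcal J:=[1,\sqrt m]$ and
$$q(y):=1-\frac{\sqrt{\beta^2+y^2}}{2\pi m}\in(0,a).$$
Put $g(q(y)):=J_0(y)/|q'(y)|$ for $y\in\mathcal J$, and $g:=0$ elsewhere. Since $y\le\beta$, we have $|q''(y)|\ge|q'(y)|/(2y)$, and $|q'(\tilde y)|\ge\frac13|q'(y)|$ implies $\tilde y\ge y/5$. So Lemma 3.2 applies with $w(y)=y^{-1/2}$ and $\alpha=\frac1{10}$. Together with
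$$J_0(y)=\sqrt{\frac2{\pi y}}\,\cos\Big(y-\frac\pi4\Big)+\mathcal O(y^{-3/2}),\tag{5.7}$$
it gives $\sup|\hat g|\le C$.

For $\xi=q(y)$ we have $0\le2\pi ma-\lambda\le y^2/(2\beta)\le1$, and hence $\sqrt{\beta^2-\lambda^2}\le T+C$. Since $I_0'\le I_0$, it follows that $\hat\omega(q(y))\le C\,I_0(T)$. By (5.7),
$$\int_{\mathcal J}J_0(y)^2\,\mathrm dy\ge c\log m,\qquad\int_{\mathcal J}\big|J_0(y)\,J_0\big(\sqrt{\beta^2+y^2}\big)\big|\,\mathrm dy\le C\,m^{-1/4}.$$
Therefore
$$\int g\,E_{-1}\,\mathrm d\xi=\int_{\mathcal J}\frac{J_0(y)\,\big(J_0(y)-J_0(\sqrt{\beta^2+y^2})\big)}{\hat\omega(q(y))}\,\mathrm dy\ge\frac{c\,\log m}{I_0(T)}.$$
For large $N$ the function $g$ is admissible in Lemma 2.3, and $\mathcal LE_{-1}$ tends uniformly to $E_{-1}$ as $N\to\infty$. This gives the lower bound. ∎

## Conclusion

The Wiener norm is not needed for NFFT error estimates that are uniform in $N$. An error constant below $1/100$ controls the relative error in every $L^p$ norm up to a factor $\mathcal O(\min\{m,\sqrt{m\log N_1}\})$. Any error constant controls the relative spectral error at arbitrary nodes up to a factor $\mathcal O(\sqrt m)$. For $\sigma\in(1,2]$, large $m$, and $N\ge m^8$, these orders are sharp in the uniform and the spectral norm, respectively. We have not determined the exact order in the uniform norm for smaller $N$, and the numerical constants in Section 4 are not optimized.

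The loss depends on the window function. For the sinh-type window function, all three error constants agree within a factor $6.4$. The modified cosh-type window function loses a factor of order $\log m$ in the uniform norm, but for large $m$ it remains the more accurate of the two.
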